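# The Critical Dwell Time for Coordination on Time-Varying Antagonistic Networks with One Mismatched Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's coordination algorithm for antagonistic networks allows the weighted gain of an agent to differ in sign from its scaling parameter, and it handles switching by a topology-dependent average dwell time. We determine how far this dwell time can be reduced in the worst case. Consider $N\ge3$ agents, exactly one of them mismatched in this way, and a step size that keeps all self-weights positive. Over topologies whose error matrix has spectral radius at most $\lambda\in(0,1)$, the worst $k$-step amplification of the largest deviation from the mismatched agent is exactly
$$\lambda^k+\sum_{j=1}^{N-2}\binom kj(1-\lambda)^{j-1}\lambda^{k-j}.$$
The time at which this sequence, interpolated geometrically, returns to one is the critical average dwell time. Larger values give coordination, even if connected topologies in which the mismatched agent has no neighbor are inserted freely. With such insertions, every smaller value admits a divergent example. For fixed $\lambda$ the threshold is asymptotic to $N/(1-\lambda)$. The same asymptotic dwell time is needed when all topologies obey the same spectral bound and dwell time, even if the repulsion has strength $e^{-o(N)}$.

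## 1. Introduction

Cooperative averaging is insensitive to the timing of topology changes. If finitely many topologies each contain a directed spanning tree and all self-weights are positive, the agents agree under every switching signal [1]. Antagonistic interactions make the picture more varied [2, 3]. On a fixed graph, a limited amount of repulsion is compatible with consensus [4, 5], but switching among such graphs can cause instability [6]. A standard remedy is to switch slowly on average [7, 8]. See [9] for a recent application to signed networks.

Zhang [10] proposed a model in which antagonism is attached to the nodes. Agent $i$ transmits its state multiplied by a scaling parameter $\delta_i$, and it applies a weighted gain $\varrho_i$. If $\varrho_i\delta_i>0$ for all $i$, a change of variables gives ordinary averaging. The distinctive observation of [10, Theorem 2 and Example 3] is that a fixed network may still coordinate when some agent is *mismatched*, meaning that $\varrho_i\delta_i<0$. Products of stochastic matrices are then unavailable, and [10, Theorem 3 and Corollary 1] imposes a topology-dependent average dwell time (TDADT) instead.

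That condition is only sufficient. It also involves an overshoot constant that is unbounded even for three agents and a fixed convergence rate (Section 4.2). Numerical methods give better dwell times for a fully specified list of matrices [11, 12]. They do not tell us whether the network size and the convergence rate of each topology are enough to choose a dwell time, or how long it must be. We answer both questions under the usual step-size restriction, which leaves one mismatched agent as the only case to study (Lemma 1).

Our contributions are the following.

1. We find the exact worst-case transient of the coordination error, for every size $N\ge3$, rate $\lambda\in(0,1)$ and time (Theorem 1).
2. We find the exact worst-case TDADT threshold $\tau_N(\lambda)$, when topologies in which the mismatched agent has no neighbor are left unconstrained (Theorems 2 and 3).
3. We show that little is gained by imposing the same rate bound and dwell time on all topologies. For fixed $N$ and $\lambda$ near one, the threshold moves by at most one step. For fixed $\lambda$, it remains asymptotic to $N/(1-\lambda)$ if and only if the permitted strength of repulsion is $e^{-o(N)}$ (Theorem 4).

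The closest results that we know concern Markov chains. Jerison [13] bounds mixing times in terms of the size and the spectral gap, and shows that a pure birth chain is extremal among reversible chains with nonnegative spectrum. He, Horváth, Horváth and Telek [14] dominate a continuous phase-type distribution by an Erlang distribution of the same order. Szehr, Reeb and Wolf [15] give spectral convergence bounds for operators with a known power bound. Here the update matrix has negative entries, and the size of its powers is the unknown. Our Lemma 3 is a discrete analogue of the bound in [14], with one factor sharpened. The main new step is to combine that factor with the feedback through the mismatched agent, which gives an attained bound.

Section 2 fixes the notation and states the problem. Section 3 studies the coordination error on one topology. Section 4 treats switching and compares the results with [10]. Section 5 concludes, and Section 6 contains the deferred proofs.

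## 2. Preliminary Notation and Problem Description

### 2.1 Basic Notation

A prime denotes transposition. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_V$ for the indicator of a set $V$, and $e_i$ for a coordinate vector. Inequalities between vectors or matrices are entrywise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\rho(\cdot)$ denotes the spectral radius. A matrix $S\ge0$ is *substochastic* if $S\mathbf 1\le\mathbf 1$. We put $0^0=1$.

We use the following standard facts about a square matrix $A\ge0$ [16]. Its norm is $\max_i(A\mathbf 1)_i$. The number $\rho(A)$ is an eigenvalue and is nondecreasing in the entries. If $Ax\ge cx$ for some nonzero $x\ge0$, then $\rho(A)\ge c$.

Throughout, $N\ge3$ and $n=N-1$. Given $\lambda\in(0,1)$, we put $p=1-\lambda$ and let $X_k$ be a binomial variable with $k$ trials and success probability $p$. The permutation matrix $J$ reverses the order of $1,\dots,n$.

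### 2.2 Graph Theory

A *topology* is a weighted digraph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ *listens to* $j$, and $j$ is its neighbor, if $a_{ij}>0$. The Laplacian $\mathcal L$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$.

A *root* is an agent whose information reaches every other agent along directed paths. A topology has a directed spanning tree if and only if it has a root. It is *complete* if $a_{ij}>0$ for all $i\ne j$.

### 2.3 Problem Formulation

A signal $\sigma(k)$ selects one of finitely many topologies $\mathcal G_q$ at each time $k\ge0$. The agents follow
$$\xi_i(k+1)=\xi_i(k)+\epsilon\varrho_i\sum_ja_{ij}(k)\bigl(\delta_j\xi_j(k)-\delta_i\xi_i(k)\bigr),\tag{1}$$
where $\epsilon>0$ and $\varrho_i,\delta_i\ne0$. This is the rule for rooted agents in [10]. The rule for non-rooted agents there is the case $\varrho_i=\delta_i=1$. We allow the set of roots to depend on the topology.

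Put $z_i=\delta_i\xi_i$, $\kappa_i=\varrho_i\delta_i$ and $K=\operatorname{diag}(\kappa_1,\dots,\kappa_N)$. Then
$$z(k+1)=W_{\sigma(k)}z(k),\qquad W_q=I-\epsilon K\mathcal L_q.$$

**Definition 1.** The network achieves *coordination* if, for every initial state, all $z_i(k)$ converge to a common finite limit.

The *rate* of $\mathcal G_q$ is the largest modulus among the eigenvalues of $W_q$ after one copy of the eigenvalue $1$ is removed. A *run* is a maximal interval on which $\sigma$ is constant.

**Definition 2** ([8, 10]). For a finite time interval $\mathcal I$, let $T_q(\mathcal I)$ be the time spent in $\mathcal G_q$, and let $N_q(\mathcal I)$ be the number of runs of $\mathcal G_q$ that meet $\mathcal I$. The topology $\mathcal G_q$ has *TDADT* $\nu_q>0$ if there is a constant $C_q$ such that
$$N_q(\mathcal I)\le C_q+T_q(\mathcal I)/\nu_q\qquad\text{for all }\mathcal I.$$

Unless stated otherwise, we impose the usual step-size restriction of discrete-time consensus.

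**Assumption 1.** In every topology, $\epsilon\kappa_il_{ii}<1$ for all $i$.

The problem is to find the least TDADT that guarantees coordination when only $N$ and a bound on the rate of the topology are known.

## 3. Basic Properties of Mismatched Gains and the Coordination Error

### 3.1 Effect of Mismatched Gains

A single mismatch already makes some restriction on switching necessary.

**Example 1.** Let $N=3$, $\epsilon=1/2$ and $(\kappa_1,\kappa_2,\kappa_3)=(1,1,-1/2)$. In $\mathcal G_1$, agents 1 and 3 listen to each other and agent 2 listens to agent 1, all with unit weights. Obtain $\mathcal G_2$ by exchanging agents 1 and 2. The vector $(z_1-z_3,\,z_2-z_3)'$ is updated by
$$B_1=\begin{bmatrix}3/4&0\\3/4&1/2\end{bmatrix},\qquad B_2=\begin{bmatrix}1/2&3/4\\0&3/4\end{bmatrix}.$$
Both rates equal $3/4$. However, $\det(I-B_2B_1)=-11/64$, so $B_2B_1$ has a real eigenvalue greater than one. Alternating the two topologies gives divergence. ◆

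The cases of no mismatch and of several mismatches are elementary.

**Lemma 1.** *If no agent is mismatched and every topology has a directed spanning tree, then every signal gives coordination. If at least two agents are mismatched, then no signal does.*

*Proof.* Consider a finite set of stochastic matrices with positive diagonals whose graphs have directed spanning trees. Every infinite left product from this set converges to a matrix with equal rows [1]. This proves the first claim.

For the second, start from a nonconstant state whose maximum and minimum are both attained at mismatched agents. A mismatched agent at the maximum cannot move down, while each matched agent moves to a convex combination of current states. So the maximum does not decrease, and it is again attained at a mismatched agent. The same argument applies to the minimum. Hence the spread never decreases. ∎

From now on, **agent $N$ is the only mismatched agent**.

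### 3.2 Linear Transformation for the Coordination Error

We measure the error from the mismatched agent, setting $y_i=z_i-z_N$ for $1\le i\le n$. For a given topology, let $S$ be the leading $n\times n$ block of $W$, and let $b_j=\epsilon|\kappa_N|a_{Nj}$ for $j\le n$.

We call $b'\mathbf 1$ the *strength* of the topology. The topology is *repelling* if $b\ne0$ and *quiet* if $b=0$. Thus a topology is quiet when the mismatched agent has no neighbor.

**Lemma 2.**

(i) *The matrix $S$ is substochastic with positive diagonal, and*
$$y(k+1)=By(k),\qquad z_N(k+1)=z_N(k)-b'y(k),\qquad B=S+\mathbf 1b'.\tag{2}$$
*The rate of the topology is $\rho(B)$.*

(ii) *Fix $\epsilon$ and the gains. Every pair $(S,b)$ with $b\ge0$ and $S$ substochastic with positive diagonal comes from a topology satisfying Assumption 1.*

(iii) *Let $\lambda,\beta>0$, let $S$ be substochastic and let $b\ge0$, with $\rho(S+\mathbf 1b')\le\lambda$ and $b'\mathbf 1\le\beta$. Then $(S,b)$ is a limit of pairs coming from complete topologies that satisfy Assumption 1 and the same two bounds.*

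The proof is in Appendix 6.1.

### 3.3 Exact Worst-Case Transient

Define
$$g(k)=g_{N,\lambda}(k)=\lambda^k+\sum_{j=1}^{N-2}\binom kj p^{j-1}\lambda^{k-j}.\tag{3}$$
Equivalently, $g(k)=\mathbb E\,w(X_k)$, where
$$w(0)=1,\qquad w(j)=1/p\quad(1\le j\le N-2),\qquad w(j)=0\quad\text{otherwise}.\tag{4}$$
In particular, $g(k)\le1/p$.

Let $S_\star$ be the $n\times n$ matrix whose only nonzero entries are $(S_\star)_{ii}=\lambda$ and $(S_\star)_{i,i-1}=p$ for $2\le i\le n$. Put
$$B_\star=S_\star+\lambda\mathbf 1e_1'.$$
This matrix is lower triangular, and all its diagonal entries equal $\lambda$. It describes a path of followers behind agent 1. Agent 1 copies the mismatched agent, which in turn moves away from agent 1.

**Theorem 1.** *Let $S$ be an $n\times n$ substochastic matrix, let $b\ge0$, and suppose that $B=S+\mathbf 1b'$ satisfies $\rho(B)\le\lambda$, where $0<\lambda<1$. Then for every $k\ge0$,*
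$$\|B^k\|\le g(k)=(B_\star^k\mathbf 1)_n.$$
*Consequently, $g(k)$ is the supremum of $\|B^k\|$ over all topologies of rate at most $\lambda$.*

The proof needs an auxiliary lemma. Regard $S$ as the transition matrix of a Markov chain that is absorbed from state $i$ with probability $1-(S\mathbf 1)_i$. Let $\Theta_i$ be the absorption time from $i$, so that $\mathbb P(\Theta_i>k)=(S^k\mathbf 1)_i$.

**Lemma 3.** *Let $S$ be substochastic with $\rho(S)\le\lambda$, and put $s=\min_iS_{ii}$, so that $s\le\lambda$. Let $\Gamma_0,\dots,\Gamma_{n-1}$ be independent positive integer variables with $\mathbb P(\Gamma_0>k)=s^k$ and $\mathbb P(\Gamma_j>k)=\lambda^k$ for $j\ge1$. Then for all $i$ and $k$,*
$$\mathbb P(\Theta_i>k)\le\mathbb P(\Gamma_0+\Gamma_1+\dots+\Gamma_{n-1}>k).$$

The proof is in Appendix 6.2.

*Proof of Theorem 1.* Put $u_0=1$ and $u_j=b'B^{j-1}\mathbf 1$ for $j\ge1$. The identity $B^k-S^k=\sum_{j=1}^kS^{k-j}(B-S)B^{j-1}$ gives
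$$(B^k\mathbf 1)_i=\sum_{j=0}^ku_j\,\mathbb P(\Theta_i>k-j).\tag{5}$$

We first bound the feedback terms $u_j$. Let $v_k=\sum_{j=0}^ku_js^{k-j}$. Since $\mathbb P(\Theta_i>t)\ge s^t$ for every $i$, equation (5) gives $B^k\mathbf 1\ge v_k\mathbf 1$. Therefore
$$0\le u_k\le v_k\le\rho(B^k)\le\lambda^k.\tag{6}$$

Since $0\le S\le B$, Lemma 3 applies. With $\Sigma=\Gamma_1+\dots+\Gamma_{n-1}$, it reads
$$\mathbb P(\Theta_i>t)\le\mathbb P(\Sigma>t)+\sum_{l=0}^t\mathbb P(\Sigma=l)\,s^{t-l}.$$
Substitute this into (5). The powers of $s$ combine with the $u_j$ to form the $v_j$, so (6) yields
$$
\begin{aligned}
(B^k\mathbf 1)_i&\le\sum_{j=0}^ku_j\,\mathbb P(\Sigma>k-j)+\sum_{j=0}^kv_j\,\mathbb P(\Sigma=k-j)\\
&\le\sum_{j=0}^k\lambda^j\,\mathbb P(\Sigma\ge k-j).
\end{aligned}\tag{7}
$$

To evaluate the last sum, let $\phi(x)=px/(1-\lambda x)$ be the generating function of $\Gamma_1$. Using $1-\phi=(1-x)/(1-\lambda x)$, we obtain
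$$\sum_{t\ge0}\mathbb P(\Sigma\ge t)x^t=1+x\,\frac{1-\phi^{n-1}}{1-x}=1+\frac1p\sum_{j=1}^{n-1}\phi^j.$$
The last sum in (7) is the coefficient of $x^k$ in this series divided by $1-\lambda x$. The coefficient of $x^k$ in $\phi^j/(1-\lambda x)$ is $\binom kjp^j\lambda^{k-j}$. Hence the sum equals $g(k)$.

For $B_\star$ we have $e_1'B_\star=\lambda e_1'$, and so $u_j=\lambda^j$. Moreover, $\Theta_n$ has the law of $\Sigma+1$. Thus (5) with $i=n$ equals the last sum in (7). The statement about topologies follows from Lemma 2(iii). ∎

## 4. Critical Dwell Time with Time-Varying Communication Topology

### 4.1 The Exact Threshold

Let $\psi=\psi_{N,\lambda}$ be the piecewise linear function on $[0,\infty)$ that interpolates the values $\ln g(k)$.

**Lemma 4.** *The function $\psi$ is concave, satisfies $\psi(0)=0$, and has exactly one positive zero $\tau_N(\lambda)$. This zero exceeds one. The function is positive on $(0,\tau_N(\lambda))$ and negative afterwards.*

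The proof is in Appendix 6.3. Explicitly, if $m$ is the largest integer with $g(m)\ge1$, then
$$\tau_N(\lambda)=m+\frac{\ln g(m)}{\ln g(m)-\ln g(m+1)}.\tag{8}$$

The next two theorems are the main result.

**Theorem 2.** *Let exactly one agent be mismatched, and let Assumption 1 hold. Suppose that each repelling topology $\mathcal G_q$ has rate at most $\lambda_q\in(0,1)$ and TDADT $\nu_q>\tau_N(\lambda_q)$. Then there is a constant $C$ such that*
$$\|y(k)\|\le C\exp\Bigl(\sum_{q\ \mathrm{repelling}}\frac{\psi_{N,\lambda_q}(\nu_q)}{\nu_q}\,T_q([0,k))\Bigr)\|y(0)\|,\tag{9}$$
*and every coefficient in the exponent is negative. Coordination holds if repelling topologies are used infinitely often, or if every quiet topology has a directed spanning tree. Quiet topologies need no dwell time.*

*Proof.* A quiet step does not increase $\|y\|$, because its error matrix is substochastic.

Fix a repelling topology $\mathcal G_q$ and write $\psi=\psi_{N,\lambda_q}$. By concavity, there is a line $a+ct$ that lies above $\psi$ and touches it at $t=\nu_q$. Here $a\ge\psi(0)=0$. Let $k_1,k_2,\dots$ be the lengths of the runs of $\mathcal G_q$, truncated to $[0,k)$. Theorem 1 and Definition 2 give
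$$\sum_j\ln\|B_q^{k_j}\|\le aN_q+cT_q\le aC_q+\Bigl(\frac a{\nu_q}+c\Bigr)T_q=aC_q+\frac{\psi(\nu_q)}{\nu_q}T_q.$$
Multiplying the norms over all runs proves (9). The coefficients are negative by Lemma 4.

Suppose that there are infinitely many repelling steps. By (9), the error decays geometrically in their number, so $y(k)\to0$. By (2), $z_N$ moves only at those steps, and its increments are summable. Hence all $z_i$ converge to one finite limit.

If there are finitely many repelling steps, then $W_{\sigma(k)}$ is eventually stochastic with positive diagonal. Under the spanning tree hypothesis, the result of [1] quoted in Lemma 1 applies. ∎

**Theorem 3.** *Fix any $\epsilon>0$ and any gains with exactly one mismatch. Let $\lambda\in(0,1)$, let $0<\nu<\tau_N(\lambda)$, and let $h\ge1$ be an integer. There are two topologies satisfying Assumption 1 and a periodic signal such that:*

(i) *$\mathcal G_1$ is complete, has rate at most $\lambda$, and has TDADT $\nu$;*

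(ii) *$\mathcal G_2$ is quiet, has a directed spanning tree, and is held for $h$ steps in each run;*

(iii) *the error starting from $y(0)=\mathbf 1$ grows exponentially.*

*Proof.* Choose a rational $t$ with $\max(1,\nu)<t<\tau_N(\lambda)$. Choose integers $k_1,\dots,k_c\in\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$. Since $\psi$ is linear between consecutive integers,
$$\Lambda:=\prod_{j=1}^cg(k_j)=e^{c\psi(t)}>1.$$

Let $R=\mathbf 1e_n'$, the matrix by which every matched agent copies agent $n$. Then $R^h=R$, and Theorem 1 gives $RB_\star^k\mathbf 1=g(k)\mathbf 1$. Consequently,
$$R^hB_\star^{k_c}\cdots R^hB_\star^{k_1}\mathbf 1=\Lambda\mathbf 1.\tag{10}$$

By Lemma 2(iii), we can approximate $B_\star$ by the error matrix $B_1$ of a complete topology of rate at most $\lambda$. We approximate $R$ by $B_2=(1-2\eta)R+\eta I$ with small $\eta>0$. This matrix has positive diagonal and row sums $1-\eta$. By the construction in Lemma 2(ii), it comes from a quiet topology in which every matched agent listens to agent $N$.

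For sufficiently close approximations, (10) shows that the nonnegative matrix $\Pi=B_2^hB_1^{k_c}\cdots B_2^hB_1^{k_1}$ satisfies $\Pi\mathbf 1\ge\frac{1+\Lambda}2\mathbf 1$. Repeating this period proves (iii).

Any time interval consists of whole periods and at most two partial ones. Hence $N_1(\mathcal I)\le2c+T_1(\mathcal I)/t$, and $\mathcal G_1$ has TDADT $\nu$. ∎

Thus $\tau_N(\lambda)$ cannot be lowered in Theorem 2 for any $N$ or $\lambda$. At $\nu_q=\tau_N(\lambda_q)$, the proof of (9) shows that the error stays bounded. We make no claim about convergence at that single value.

**Corollary 1.** *For all $N\ge3$ and $\lambda\in(0,1)$,*
$$\tau_N(\lambda)\le\frac{2\,(N+\ln(1/p))}{p}.$$
*For fixed $\lambda$ and $N\to\infty$, with $\Phi$ the standard normal distribution function,*
$$\tau_N(\lambda)=\frac{N+\Phi^{-1}(\lambda)\sqrt{\lambda N}+o(\sqrt N)}{1-\lambda}.$$
*For fixed $N$ and $\lambda\to1$,*
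$$\tau_N(\lambda)=\frac1p\Bigl(\ln\frac1p+(N-2)\ln\ln\frac1p-\ln\bigl((N-2)!\bigr)+o(1)\Bigr).$$

The proof is in Appendix 6.4.

**Example 2** (continuation of Example 1). For $N=3$ we have $g(k)=\lambda^{k-1}(k+\lambda)$. At $\lambda=3/4$, this gives $g(8)\approx1.168$ and $g(9)\approx0.976$, so $\tau_3(3/4)\approx8.87$. A TDADT of 9 therefore works for every three-agent network covered by Theorem 2 with this rate bound. A TDADT of 8.8 does not. ◆

### 4.2 Further Discussion

The example in Theorem 3 uses strong repulsion, together with a quiet topology whose rate is close to one. For large networks, neither feature is needed. The next construction relabels a graph so as to keep a random walk away from one vertex. This device was used in [17, 18] to slow down random walks and cooperative consensus. Here it produces divergence.

**Proposition 1.** *Let $0<\beta<\epsilon<1$ and $r=\lceil\sqrt{3N\ln(4/\beta)}\,\rceil$, and suppose that $N\ge4r+3$. Take $\kappa_1=\dots=\kappa_n=1$ and $\kappa_N=-\beta/\epsilon$. There are two isomorphic unit-weight topologies of rate $1-\epsilon+\beta$ and strength $\beta$, in which each agent has exactly one neighbor, such that alternating them every*
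$$k=\lceil(N-3r-2)/\epsilon\rceil$$
*steps makes the error grow exponentially from some initial state.*

*Proof.* Put $m=n-2r-1$, so that $m\ge2r+1$. Let $\mathcal E=\{1,\dots,2r+1\}$ and $\mathcal F=\{m+1,\dots,n\}$.

In $\mathcal G_1$, agents $N$ and 1 listen to each other, agent $i$ listens to $i-1$ for $2\le i\le m$, and each agent of $\mathcal F$ listens to $m$. Its error matrix $B=S+\beta\mathbf 1e_1'$ is lower triangular, with largest diagonal entry $1-\epsilon+\beta$. Let $\mathcal G_2$ be the relabeled topology with error matrix $JBJ$. The reversal $J$ exchanges $\mathcal E$ and $\mathcal F$.

Start the chain $S$ in $\mathcal F$. At each step it moves one place toward absorption with probability $\epsilon$. After $k$ steps it lies in $\mathcal E$ with probability $\mathbb P(m-2r\le X\le m)$, where $X$ is binomial with parameters $k$ and $\epsilon$.

The mean $\mu=k\epsilon$ lies in $[m-r,m-r+1)$, so $r<\mu\le N$. The complementary event implies $|X-\mu|\ge r$. Chernoff's bound gives
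$$\mathbb P(|X-\mu|\ge r)\le2e^{-r^2/(3\mu)}\le\beta/2.$$
Hence $S^k\mathbf 1_{\mathcal E}\ge(1-\beta/2)\mathbf 1_{\mathcal F}$.

Since $1\in\mathcal E$, we also have $B\mathbf 1_{\mathcal E}=S\mathbf 1_{\mathcal E}+\beta\mathbf 1\ge(1+\beta)S\mathbf 1_{\mathcal E}$. Using $B\ge S$ for the other $k-1$ steps,
$$B^k\mathbf 1_{\mathcal E}\ge(1+\beta)(1-\beta/2)\,\mathbf 1_{\mathcal F}.$$
The factor on the right exceeds one. By symmetry, $(JBJ)^k$ maps $\mathbf 1_{\mathcal F}$ to at least the same multiple of $\mathbf 1_{\mathcal E}$. Iterating proves the claim. ∎

We can now treat all topologies alike. For $0<\beta\le1$, let $D_N(\lambda,\beta)$ be the least positive integer $D$ with the following property. Every network with one mismatch that satisfies Assumption 1, and whose topologies all have rate at most $\lambda$ and strength at most $\beta$, achieves coordination whenever each run lasts at least $D$ steps.

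Since $B\mathbf 1\ge(b'\mathbf 1)\mathbf 1$, the strength never exceeds the rate. So $\beta=1$ imposes no restriction.

**Theorem 4.** *Let $\lambda\in(0,1)$ and $m=\lfloor\tau_N(\lambda)\rfloor$.*

(i) *We always have $D_N(\lambda,\beta)\le m+1$. If $m>2N/(1-\lambda)$, as holds for fixed $N$ and $\lambda$ near one, then $D_N(\lambda,1)\in\{m,m+1\}$.*

(ii) *Fix $\lambda$ and let $\beta_N\in(0,1]$. As $N\to\infty$,*
$$D_N(\lambda,\beta_N)\sim\frac N{1-\lambda}\quad\Longleftrightarrow\quad\ln\frac1{\beta_N}=o(N).$$

*Both statements remain true if only complete topologies are allowed, so that every agent is a root at all times.*

*Proof.* We use one observation for the upper bounds. Suppose that $\|B_q^k\|<1$ for every $q$ and all $k\ge D$. Since $\|B_q^k\|^{1/k}\to\rho(B_q)<1$, there is $\mu<1$ with $\|B_q^k\|\le\mu^k$ for all such $q$ and $k$. If all runs last at least $D$ steps, then $y$ decays geometrically, and (2) gives coordination.

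(i) For $k\ge m+1$, Theorem 1 gives $\|B_q^k\|\le g(k)<1$. This proves the upper bound.

Now let $m>2N/p$. By Corollary 1, this holds for fixed $N$ and $\lambda$ near one. For $0\le j\le N-2$,
$$\binom{m-2}j\Big/\binom mj=\Bigl(1-\frac jm\Bigr)\Bigl(1-\frac j{m-1}\Bigr)\ge1-\frac{2N}m>\lambda.$$
Comparing the terms of (3) gives $\lambda g(m-2)>g(m)\ge1$. Since $B_\star e_1\ge\lambda\mathbf 1$,
$$(JB_\star^{m-1})_{11}=(B_\star^{m-1})_{n1}\ge\lambda g(m-2)>1.$$

By Lemma 2(iii), some complete topology of rate at most $\lambda$ has an error matrix $B$ with $(JB^{m-1})_{11}>1$. Alternate $B$ and $JBJ$ every $m-1$ steps. The period matrix $(JB^{m-1})^2$ has spectral radius greater than one. Hence $D_N(\lambda,1)\ge m$.

(ii) Suppose that $\ln(1/\beta_N)=o(N)$. For large $N$, apply Proposition 1 with $\beta=\min(\beta_N,1/N)$ and $\epsilon=p+\beta$. The rate is $\lambda$ and $r=o(N)$, so $D_N(\lambda,\beta_N)\ge(1-o(1))N/p$. The period matrix has spectral radius greater than one, and this survives approximation by complete topologies as in Lemma 2(iii). Part (i) and Corollary 1 give the matching upper bound.

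Conversely, suppose that $\beta_N\le e^{-\alpha N}$ along a subsequence, for some $\alpha>0$. In (5), we have $u_j\le\beta_Ng(j-1)\le\beta_N/p$ for $j\ge1$. Lemma 3 and $s\le\lambda$ give $\mathbb P(\Theta_i>k)\le\mathbb P(X_k<n)$. Therefore
$$\|B^k\|\le1-\mathbb P(X_k\ge n)+k\beta_N/p.\tag{11}$$

Choose $c\in(0,1)$ with $c\ln(1/p)<\alpha$. Put $l=\lfloor cN\rfloor$ and $k_0=\lceil(n-l)/p\rceil+l$. By the central limit theorem, for large $N$ the first $k_0-l$ trials contain at least $n-l$ successes with probability at least $1/3$. The next $l$ trials all succeed with probability $p^l$. Hence $\mathbb P(X_k\ge n)\ge p^l/3$ for $k\ge k_0$.

For $k_0\le k\le m=O(N)$, the right side of (11) is at most $1-p^l/3+O(Ne^{-\alpha N})$. This is less than one for large $N$ in the subsequence. For $k>m$, we have $\|B^k\|\le g(k)<1$. Thus, along the subsequence,
$$D_N(\lambda,\beta_N)\le k_0=(1-c\lambda)N/p+O(1),$$
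and $D_N(\lambda,\beta_N)$ is not asymptotic to $N/p$. ∎

**Remark 1** (comparison with [10]). Corollary 1 of [10] asks for a TDADT greater than $\ln M/\ln(1/\lambda)$. Here $\lambda$ is the rate, and $M$, written $\rho^i$ there, is used as a constant for which the $k$th power of the error matrix has norm at most $M\lambda^k$. The different error coordinates and norm of [10] change $M$ by a factor depending only on $N$.

Take the graph $\mathcal G_1$ of Example 1 with $0<\beta<\lambda$, $\epsilon=p+\beta$ and $\kappa_3=-\beta/\epsilon$. Then
$$B=\begin{bmatrix}\lambda&0\\p+2\beta&\lambda-\beta\end{bmatrix},\qquad\lim_{k\to\infty}\frac{(B^k)_{21}}{\lambda^k}=\frac{p+2\beta}\beta.$$
As $\beta\to0$, the dwell time required by [10] tends to infinity, while $\tau_3(\lambda)$ does not change. For a particular known family of topologies, a dwell time below $\tau_N(\lambda)$ may of course suffice. ◆

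**Remark 2** (joint connectivity). The rate condition on repelling topologies cannot be replaced by connectivity of the union graph. Keep the step size and gains of Example 1. Let the two topologies consist of the single undirected unit edges $\{1,3\}$ and $\{2,3\}$. Both error matrices have unit column sums. Thus $y_1+y_2$ is conserved, and no signal gives coordination. ◆

**Remark 3** (step size). Assumption 1 cannot be dropped from the upper bounds. Take $\epsilon=1+\lambda$ and $\kappa_i=1$ for $i\le n$. Let agent 1 listen to $N$, and let agent $i$ listen to $i-1$ for $2\le i\le n$, with unit weights. This quiet topology has rate $\lambda$.

Let $\Delta=\operatorname{diag}((-1)^i)$, and let $|B|$ be the entrywise absolute value of the error matrix. Then $B=-\Delta|B|\Delta$ and $J\Delta=\pm\Delta J$. Hence
$$\rho(JB^k)=\rho(J|B|^k)\ge(|B|^k)_{n1}=\Bigl(\frac{1+\lambda}{1-\lambda}\Bigr)^{n-1}\mathbb P(X_k=n-1).$$
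For fixed $\lambda$ and $k=\lfloor\tau_N(\lambda)\rfloor+1$, the last probability has order $N^{-1/2}$, by Corollary 1 and the local limit theorem. So alternating $B$ and $JBJ$ every $k$ steps gives divergence for large $N$. We do not determine the threshold for such step sizes. ◆

### 4.3 Connection with the Continuous-Time Model

The continuous-time version of (1), used in [10, Section 4.3] for comparison with Altafini's model, is $\dot z=-K\mathcal L_{\sigma(t)}z$. We assume finitely many switches in bounded intervals and read Definitions 1 and 2 in real time. Assumption 1 is not needed here.

For $0<\gamma<d$, call a topology *$(d,\gamma)$-admissible* if $\kappa_il_{ii}\le d$ for all $i$ and the eigenvalues of $K\mathcal L$, with one zero removed, have real parts at least $\gamma$.

**Corollary 2.** *Let exactly one agent be mismatched. The equation*
$$e^{\gamma t}=1+\frac d\gamma\sum_{j=1}^{N-2}\frac{(\gamma t)^j}{j!}$$
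*has a unique positive root $\tau^{\mathrm c}$. Coordination holds if the repelling topologies are $(d,\gamma)$-admissible, have TDADT greater than $\tau^{\mathrm c}$, and are used for an infinite total time. For every $0<\nu<\tau^{\mathrm c}$, there is a divergent periodic example consisting of a complete $(d,\gamma)$-admissible topology with TDADT $\nu$ and a quiet topology with a directed spanning tree.*

*Proof.* Form $B$ with $\epsilon=1/d$, so that $\dot y=d(B-I)y$ and $\dot z_N=-d\,b'y$. The bound $\kappa_il_{ii}\le d$ makes $S$ substochastic. Since $\rho(B)$ is an eigenvalue, the spectral condition is equivalent to $\rho(B)\le\lambda:=1-\gamma/d$.

Let $Y$ be a Poisson variable of mean $\gamma t$. Theorem 1, equation (4) and Poisson thinning give
$$\|e^{td(B-I)}\|\le\sum_{k\ge0}e^{-dt}\frac{(dt)^k}{k!}\,g(k)=\mathbb E\,w(Y)=e^{-\gamma t}\Bigl(1+\frac d\gamma\sum_{j=1}^{N-2}\frac{(\gamma t)^j}{j!}\Bigr)=:G(t).$$
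For $B=B_\star$, the last row sum of the exponential equals $G(t)$.

Put $H_r=\mathbb E\,w(Y+r)$. Then $\dot G=\gamma(H_1-H_0)$ and $\ddot G=\gamma^2(H_2-2H_1+H_0)$. The Poisson law is log-concave, so the argument of Appendix 6.3 gives
$$\dot G^2-G\ddot G=\gamma^2(H_1^2-H_0H_2)\ge0.$$
Thus $\ln G$ is concave. Also $G(0)=1$, $\dot G(0)=d-\gamma>0$ and $G(t)\to0$. The positive root therefore exists and is unique.

Quiet topologies do not increase $\|y\|$. The proof of (9), with $\ln G$ in place of $\psi$, shows that $y$ decays exponentially in the total repelling time. Then $\dot z_N$ is integrable, and coordination follows.

For the lower bound, choose $t\in(\nu,\tau^{\mathrm c})$ and let $R=\mathbf 1e_n'$. As $h\to\infty$, we have $e^{hd(R-I)}\to R$, and hence
$$e^{hd(R-I)}e^{td(B_\star-I)}\mathbf 1\to G(t)\mathbf 1,\qquad G(t)>1.$$
Fix a large $h$, and approximate $B_\star$ and $R$ as in Theorem 3. ∎

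## 5. Conclusion

Under the usual step-size restriction and with spanning trees in all topologies, the algorithm of [10] needs no dwell time if no gain is mismatched. It cannot coordinate if two gains are mismatched. With one mismatch, the worst-case TDADT threshold for a repelling topology of rate at most $\lambda$ is the explicit number (8). For fixed $\lambda$, it grows like $N/(1-\lambda)$, and restricting the repulsion to strength $e^{-o(N)}$ does not reduce this leading term. Shorter dwell times can be guaranteed only by using more information about the network than its size and rates.

## 6. Appendices

### 6.1 Proof of Lemma 2

(i) The rows of $W$ sum to one. By Assumption 1, its first $n$ rows are nonnegative and have positive diagonal entries. For every $i$,
$$z_i(k+1)-z_N(k)=\sum_{j\le n}W_{ij}\,y_j(k).$$
The right side equals $(Sy(k))_i$ for $i\le n$ and $-b'y(k)$ for $i=N$. Subtraction gives (2). In the coordinates $(y,z_N)$, the matrix $W$ is block triangular with diagonal blocks $B$ and $1$. So the rate is $\rho(B)$.

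(ii) For $i,j\le n$, set
$$a_{ij}=\frac{S_{ij}}{\epsilon\kappa_i}\quad(i\ne j),\qquad a_{iN}=\frac{1-(S\mathbf 1)_i}{\epsilon\kappa_i},\qquad a_{Nj}=\frac{b_j}{\epsilon|\kappa_N|}.$$
These weights produce $(S,b)$. They satisfy $\epsilon\kappa_il_{ii}=1-S_{ii}<1$ for $i\le n$, and Assumption 1 is automatic for agent $N$.

(iii) Multiply $S$ and $b$ by a number slightly less than one. The bounds on the row sums, the spectral radius and the strength all become strict. They remain strict after a sufficiently small positive number is added to every entry of $S$ and $b$. The weights in (ii) are then all positive. ∎

### 6.2 Proof of Lemma 3

We use the loop-erasure decomposition and its telescoping determinant identity, both standard in the analysis of Wilson's algorithm [19, Chapter 9]. The details are included for completeness.

*Step 1: loops at one vertex.* Let $v\in V\subseteq\{1,\dots,n\}$, and let $S_V$ be the principal submatrix on $V$. Put $c_\ell=(S_V^\ell)_{vv}$ for $\ell\ge0$, and $c_\ell=0$ for $\ell<0$. Since $\rho(S_V)\le\lambda$, Cramer's rule gives, for $0\le x<1/\lambda$,
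$$U_{V,v}(x):=\sum_{\ell\ge0}c_\ell x^\ell=\frac{\det(I-xS_{V\setminus\{v\}})}{\det(I-xS_V)}<\infty.\tag{12}$$
An empty determinant equals one. Let $Y_{V,v}$ be a positive integer variable with generating function $xU_{V,v}(x)/U_{V,v}(1)$. We claim that
$$\mathbb P(Y_{V,v}>k)\le\lambda^k\qquad(k\ge0).\tag{13}$$

Let $f_j$ be the probability that the chain started at $v$ first returns to $v$ at time $j$, without having left $V$. Then $c_\ell=\sum_{j\ge1}f_jc_{\ell-j}$ for $\ell\ge1$. Finiteness in (12) forces $\sum_jf_jx^j<1$ for $0\le x<1/\lambda$. By monotone convergence, $\sum_jf_j\lambda^{-j}\le1$.

Put $t_k=\sum_{\ell\ge k}c_\ell$. For $k\le0$, we have $t_k=t_0\le\lambda^kt_0$. For $k\ge1$, induction gives
$$t_k=\sum_{j\ge1}f_jt_{k-j}\le\lambda^kt_0\sum_{j\ge1}f_j\lambda^{-j}\le\lambda^kt_0.$$
Since $\mathbb P(Y_{V,v}>k)=t_k/t_0$, this proves (13).

*Step 2: decomposition of a trajectory.* Absorption is certain because $\rho(S)<1$. Given a trajectory from $i$, put $v_1=i$. Let $v_{j+1}$ be the state entered just after the last visit to $v_j$, and stop when that step is absorption. This produces distinct states $v_1,\dots,v_m$.

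Put $V_j=\{1,\dots,n\}\setminus\{v_1,\dots,v_{j-1}\}$. The trajectory consists of a closed walk at $v_1$ inside $V_1$, a step to $v_2$, a closed walk at $v_2$ inside $V_2$, and so on, ending with absorption from $v_m$. This decomposition is a bijection. Hence
$$\mathbb E\,x^{\Theta_i}=\sum_{(v_1,\dots,v_m)}S_{v_1v_2}\cdots S_{v_{m-1}v_m}\bigl(1-(S\mathbf 1)_{v_m}\bigr)\prod_{j=1}^mxU_{V_j,v_j}(x).$$
Conditionally on $(v_1,\dots,v_m)$, the time $\Theta_i$ therefore has the law of a sum of independent variables $Y_{V_1,v_1},\dots,Y_{V_m,v_m}$.

*Step 3: comparison.* If $m\le n-1$, then (13) shows that this sum is stochastically dominated by $\Gamma_1+\dots+\Gamma_{n-1}$.

If $m=n$, the product of the ratios (12) telescopes. The conditional generating function is
$$x^n\,\frac{\det(I-S)}{\det(I-xS)},$$
which does not depend on the order of the vertices. We may therefore factor it using any order. Choose one that ends at a vertex $v$ with $S_{vv}=s$. The last factor is $(1-s)x/(1-sx)$, the generating function of $\Gamma_0$. The other $n-1$ factors correspond to variables satisfying (13).

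In both cases, the conditional law is dominated by that of $\Gamma_0+\dots+\Gamma_{n-1}$. Averaging over $(v_1,\dots,v_m)$ proves the lemma. ∎

### 6.3 Proof of Lemma 4

A nonnegative sequence $(a_j)$ on the integers is *log-concave* if its support is an interval and $a_j^2\ge a_{j-1}a_{j+1}$ for all $j$. The convolution of two summable log-concave sequences is log-concave [20].

The sequence $w$ in (4) and the law of $-X_k$ are log-concave. So is their convolution $H_r=\mathbb E\,w(X_k+r)$. Adding one or two trials gives
$$g(k)=H_0,\qquad g(k+1)=\lambda H_0+pH_1,\qquad g(k+2)=\lambda^2H_0+2\lambda pH_1+p^2H_2.$$
Therefore
$$g(k+1)^2-g(k)g(k+2)=p^2(H_1^2-H_0H_2)\ge0.$$
Since $g>0$, the function $\psi$ is concave. The remaining claims follow from $g(0)=1$, $g(1)=1+\lambda$ and $g(k)\to0$. ∎

### 6.4 Proof of Corollary 1

By (4) and Markov's inequality,
$$g(k)\le p^{-1}\mathbb P(X_k\le N-2)\le p^{-1}2^{N-2}\,\mathbb E\,2^{-X_k}\le p^{-1}2^{N-2}e^{-pk/2}.$$
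So $\psi(t)\le\ln(1/p)+N-pt/2$ at the integers, and hence for all $t\ge0$. This gives the first bound.

Next fix $\lambda$ and a real number $x$. Take integers $k=(N+x\sqrt{\lambda N})/p+O(1)$. The variance of $X_k$ is asymptotic to $\lambda N$, so the central limit theorem gives
$$g(k)\to\frac{1-\Phi(x)}{1-\lambda}.$$
This limit exceeds one for $x<\Phi^{-1}(\lambda)$ and is less than one for $x>\Phi^{-1}(\lambda)$. Lemma 4 gives the second formula.

Finally fix $N$ and $x$, and put $L=\ln(1/p)$. Take integers
$$k=\frac{L+(N-2)\ln L-\ln((N-2)!)+x}{p}+O(1).$$
As $p\to0$, we have $kp\to\infty$ and $kp^2\to0$. The term $j=N-2$ dominates (3), and
$$g(k)\sim\frac{e^{-kp}(kp)^{N-2}}{p\,(N-2)!}\to e^{-x}.$$
Lemma 4 gives the third formula. ∎
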